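# Robust Mean-Squared Error Estimation from Multiple Snapshots with a Common Model Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of $N$ complex vectors, each observed in Gaussian noise through the same uncertain matrix. The matrix is known up to a perturbation of spectral norm at most $\rho$, and the vectors satisfy a weighted norm constraint on average. For linear estimators, the minimax mean-squared error (MSE) per vector does not depend on $N$. We show that nonlinear estimators can reduce it by a factor of order $N$ in some models, and by no larger order in any model.**

We determine the exact limit of the minimax MSE as $N\to\infty$. It lies between the maximum and the sum of two terms, one due to noise in a known model and the other to uncertainty in a noiseless model. A two-stage estimator asymptotically achieves an MSE no larger than the sum. For white noise, the limiting gain over linear estimation is at most 5.

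For every finite $N$, we construct an iterative estimator from logarithmically many semidefinite programs. For $0<\epsilon\le1/2$, its worst-case MSE is at most a logarithmic factor times $\epsilon^{-5}$ times the minimax MSE at the enlarged uncertainty level $(1+4\epsilon)\rho$.

***Index Terms*—Data uncertainty, minimax estimation, multiple snapshots, robust estimation, self-calibration, semidefinite programming.**

## I. Introduction

Many measurement systems are described by a model $y=(H+\delta H)x+w$, in which $H$ is a nominal $n\times m$ matrix, $\delta H$ is an unknown model error, and $w$ is noise. Eldar, Ben-Tal, and Nemirovski [1] treated the case in which $x$ lies in an ellipsoid and $\delta H$ lies in a spectral norm ball. They showed that the linear estimator with the smallest worst-case mean-squared error (MSE) solves a semidefinite program (SDP).

The error $\delta H$ is usually a property of the device. An imperfect lens or an uncalibrated array is used many times, with a new signal and new noise each time, but with the same $\delta H$. We ask how much of the worst-case MSE in [1] remains unavoidable when $N$ such snapshots are processed together. There are no training signals, and neither the signals nor $\delta H$ have any further structure. In particular, $\delta H$ is in general not identifiable.

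When the model is known, little is lost by using linear estimators. Pinsker [2] established their asymptotic optimality in diagonal Gaussian models. For general matrices, they are minimax within a logarithmic factor on a wide class of signal sets [3], and within a constant factor on ellipsoids [4]. They are also optimal when both the signal and a deterministic disturbance are confined to ellipsoids [5].

For uncertain models, the closest work we know is that of Beck, Eldar, and Ben-Tal [6] on block circulant uncertainty. A perturbation common to several snapshots has this structure, but [6] is restricted to linear estimators. Bekri, Juditsky, and Nemirovski [7] give risk bounds for linear and polyhedral estimators under matrix uncertainty. Their repeated observation scheme has a single signal and independent random perturbations, which is the reverse of our situation. Minimax rates are also known for a single signal when a noisy copy of the operator is observed [8]. Blind calibration methods [9], [10] do use many signals sharing one model error, but they rely on structure, such as diagonal gains and subspace constraints, that makes the error identifiable up to scale. We are not aware of an earlier study of the minimax MSE in the problem posed above.

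We obtain three main results, all for complex Gaussian noise and a weighted norm constraint averaged over the snapshots.

First, we construct a two-stage estimator that essentially achieves the linear minimax MSE of an observer who knows $\delta H$, plus the MSE of [1] with the noise covariance reduced in proportion to $n/N$.

Second, we find the exact limit of the minimax MSE as $N\to\infty$. Within a factor of two, this limit separates into a noise term and an uncertainty term. The linear minimax MSE can exceed the sum of these terms by an arbitrarily large factor.

Third, we give upper and lower bounds for every $N$ in terms of at most $2+\log_2\min(m,N)$ SDPs. The bounds hold for arbitrary model, weighting, and covariance matrices. They agree up to a logarithmic factor and a power of $\epsilon$, with the lower bound taken at uncertainty level $(1+4\epsilon)\rho$. For most values of $\rho$, they agree at the same level up to a power of $\log 2N$. We do not claim that these factors are sharp.

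Section II formulates the problem and solves it for linear estimators. Sections III, IV, and V develop the three results in turn. Section VI gives examples in which nonlinear estimation improves the order of the MSE.

## II. Linear Estimation from Multiple Snapshots

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. All Gaussian vectors are complex and circularly symmetric about their means, unless stated otherwise. We use the minimax theorem [11] in the following form: if $f(G,\mu)$ is convex and continuous in $G$, and affine and continuous in $\mu$ on a compact convex set, then $\inf_G\max_\mu f=\max_\mu\inf_G f$.

Collecting the snapshots as columns gives the model

$$Y=(H+\delta H)X+W,\qquad \|\delta H\|\le\rho, \tag{1}$$

where $\rho>0$ and the $N$ columns of $W$ are independent zero-mean Gaussian vectors with covariance $C_w\succ0$. The deterministic signal matrix belongs to

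$$\mathcal X=\{X\in\mathbb C^{m\times N}:\operatorname{Tr}(X^*TX)\le NL^2\}, \tag{2}$$

where $T\succ0$ and $L>0$. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $T$, with orthonormal eigenvectors $e_1,\dots,e_m$, and put

$$\Lambda_r=\lambda_1+\dots+\lambda_r,\qquad a_r=\rho L/\sqrt{\Lambda_r}.$$

Our object is the minimax MSE per snapshot over all estimators,

$$R_N(\rho)=\inf_{\hat X}\ \sup_{X\in\mathcal X,\ \|\delta H\|\le\rho}\ \frac1N E\|\hat X-X\|_F^2 .$$

Randomization is allowed. It does not change $R_N$, since averaging over it cannot increase the MSE.

The variance and the worst-case squared bias of an $m\times n$ filter $G$ are

$$V(G)=\operatorname{Tr}(GC_wG^*),\qquad B_\rho(G)=\max_{\|\delta H\|\le\rho}L^2\|(I-G(H+\delta H))T^{-1/2}\|^2 .$$

They define

$$R_{\rm lin}(\rho,\nu)=\min_G\{B_\rho(G)+\nu V(G)\}, \tag{3}$$

which is the value of the SDP in [1, Theorem 2] for noise covariance $\nu C_w$. We will use the inequalities

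$$\max\{B_0(G)^{1/2},\,a_1\|G\|\}\le B_\rho(G)^{1/2}\le B_0(G)^{1/2}+a_1\|G\|. \tag{4}$$

The right side is the triangle inequality. For the left side, take $\delta H=0$ and $\delta H=\pm\rho ze_1^*$, where $z$ is a leading right singular vector of $G$. In particular, the minimum in (3) is attained even for $\nu=0$.

Let $\Omega$ be the compact set of pairs $\omega=(\delta H,Q)$ with $\|\delta H\|\le\rho$, $Q\succeq0$, and $\operatorname{Tr}(TQ)\le L^2$. If $Q=XX^*/N$, then the MSE of $GY$ is

$$M(G,\omega)=\|(I-G(H+\delta H))Q^{1/2}\|_F^2+V(G).$$

Its maximum over $\Omega$ is $B_\rho(G)+V(G)$, and is attained with $Q$ of rank one. A symmetry argument of the kind used in [1], [6] shows that linear mixing of the snapshots does not help.

*Proposition 1:* In the model (1), (2), the smallest worst-case MSE among all linear functions of $Y$ is $R_{\rm lin}(\rho,1)$, for every $N$.

*Proof:* An estimator of the form $GY$ attains this value. Conversely, suppose that $\hat x_k=\sum_jG_{kj}y_j$, and let $\bar G$ be the average of the matrices $G_{kk}$. Choose $\omega=(\delta H,xx^*)$ maximizing $M(\bar G,\omega)$, and take $x_k=\pm x$ with independent equiprobable signs. Averaged over the signs, the MSE is at least

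$$\frac1N\sum_kM(G_{kk},\omega)\ge M(\bar G,\omega)\ge R_{\rm lin}(\rho,1). \qquad\square$$

Two simpler problems will serve as benchmarks. If $\delta H$ is revealed, then the linear minimax MSE is

$$J(\delta H)=\min_G\{L^2\|(I-G(H+\delta H))T^{-1/2}\|^2+V(G)\}.$$

If instead the noise is removed, then it is $R_{\rm lin}(\rho,0)$. We write

$$R_{\rm noise}=\sup_{\|\delta H\|\le\rho}J(\delta H),\qquad R_{\rm model}=R_{\rm lin}(\rho,0).$$

## III. A Two-Stage Estimator

An observer who knows $\delta H$ would use an estimate $FY$. We do not know $F$, but we do know that the rows of $FY$ lie in the row space of $Y$, whose dimension is at most $n$. Restricting the data to this space should remove most of the noise, provided that the space is independent of the noise. We obtain this independence from the standard device of splitting a Gaussian observation (see, e.g., [12]).

*Lemma 1:* Let $\pi_1,\dots,\pi_K>0$ sum to one. From $Y$ one can generate independent matrices $Y_i=(H+\delta H)X+W_i$, where the columns of $W_i$ are independent zero-mean Gaussian vectors with covariance $C_w/\pi_i$.

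*Proof:* Draw independent matrices $\Xi_i$ with the distributions required of $W_i$, and set $Y_i=Y+\Xi_i-\sum_j\pi_j\Xi_j$. The matrices $W_i$ are jointly Gaussian. Corresponding columns of $W_i$ and $W_j$ have cross-covariance $C_w/\pi_i$ for $i=j$, and zero otherwise. $\square$

Take $\pi_1=1-\eta$ and $\pi_2=\eta$. Let $\Pi$ be the $N\times N$ orthogonal projection onto the range of $Y_1^*$, and consider

$$\hat X=GY_2\Pi. \tag{5}$$

Here $Y_1$ plays the role of the instruments in split-sample instrumental variable estimation [13]. The error decomposes as

$$\|\hat X-X\|_F^2=\|X(I-\Pi)\|_F^2+\|(GY_2-X)\Pi\|_F^2 .$$

For every matrix $F$, we have $X(I-\Pi)=(X-FY_1)(I-\Pi)$. Choosing $F$ to attain $J(\delta H)$ shows that the first term has expectation at most $NJ(\delta H)/(1-\eta)$. Given $Y_1$, the second term has expectation

$$\|(G(H+\delta H)-I)X\Pi\|_F^2+\operatorname{rank}(\Pi)\frac{V(G)}{\eta}\le NB_\rho(G)+\frac{n}{\eta}V(G).$$

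Minimizing over $G$ proves the following result.

*Theorem 1:* In the model (1), (2), let $0<\eta<1$, and let $G$ solve (3) with $\nu=n/(\eta N)$. Then, for all $X\in\mathcal X$ and $\|\delta H\|\le\rho$, the estimator (5) satisfies

$$\frac1NE\|\hat X-X\|_F^2\le\frac{J(\delta H)}{1-\eta}+R_{\rm lin}\Big(\rho,\frac{n}{\eta N}\Big).$$

The estimator requires one SDP and one projection. It never estimates $\delta H$, although the first term in its bound is evaluated at the true $\delta H$.

## IV. Minimax MSE for a Large Number of Snapshots

For large $N$, the data reveal the covariance of the noiseless output,

$$S(\omega)=(H+\delta H)Q(H+\delta H)^*.$$

Let $\Omega_S=\{\omega\in\Omega:S(\omega)=S\}$. The next theorem shows that, in the worst case, nothing else of use can be learned.

*Theorem 2:* In the model (1), (2), let $H,T,C_w,L,\rho$ be fixed. Then $R_N(\rho)$ converges as $N\to\infty$ to

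$$R_\infty=\sup_{S\in S(\Omega)}\ \inf_G\ \max_{\omega\in\Omega_S}M(G,\omega). \tag{6}$$

Furthermore,

$$\max\{R_{\rm noise},R_{\rm model}\}\le R_\infty\le R_{\rm noise}+R_{\rm model}. \tag{7}$$

Exchanging the first two operations in (6) gives $R_{\rm lin}(\rho,1)$. The limiting benefit of nonlinearity is therefore exactly the benefit of choosing the filter after seeing $S$.

*Proof:* We prove the upper bound in (6), then the lower bound, and finally (7).

For the upper bound, we select a filter from the sample covariance, as in empirical Bayes estimation [14]. Fix $\epsilon>0$. For each $S$, choose $G_S$ with $M(G_S,\cdot)<R_\infty+\epsilon$ on $\Omega_S$. The subset of $\Omega$ on which this inequality fails is compact, and its image under $S(\cdot)$ does not contain $S$. Hence there is $d_S>0$ such that the inequality holds whenever $\|S(\omega)-S\|<3d_S$.

Cover $S(\Omega)$ by finitely many open balls with centers $S_i$ and radii $d_i=d_{S_i}$, and put $\hat S=YY^*/N-C_w$. Use the estimate $G_{S_i}Y$ for the first $i$ with $\|\hat S-S_i\|<2d_i$, or for $i=1$ if there is none.

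Let $\omega=(\delta H,XX^*/N)$. The matrix $\hat S$ has mean $S(\omega)$, and the loss $\ell_i=\|G_{S_i}Y-X\|_F^2/N$ has mean $M(G_{S_i},\omega)$. Since $\|X\|_F^2\le NL^2/\lambda_1$, the entries of $\hat S$ and all the $\ell_i$ have variance $O(1/N)$, uniformly in $X$ and $\delta H$. Thus $\|\hat S-S(\omega)\|<\min_id_i$ with probability $1-O(1/N)$. On this event, the selected filter satisfies $M(G_{S_i},\omega)<R_\infty+\epsilon$. The MSE is therefore at most

$$R_\infty+\epsilon+O(1/N)+\sum_iE|\ell_i-E\ell_i|=R_\infty+\epsilon+O(N^{-1/2}).$$

For the lower bound, fix $S$ and $0<\epsilon<1$. By the minimax theorem, there is a probability measure $\mu$ on $\Omega_S$ such that

$$\inf_G\int M(G,\omega)\,d\mu(\omega)=\inf_G\max_{\omega\in\Omega_S}M(G,\omega).$$

Draw $\omega=(\delta H,Q)$ from $\mu$. Then draw independent zero-mean Gaussian columns of $X$ with covariance $(1-\epsilon)Q$. Given $\omega$, the columns of $Y$ are independent Gaussian vectors with covariance $(1-\epsilon)S+C_w$, so $Y$ is independent of $\omega$. Since $E(X\mid Y,\omega)=F_\omega Y$ for a matrix $F_\omega$, it follows that $E(X\mid Y)=(\int F_\omega\,d\mu)Y$. The Bayes MSE is therefore at least $(1-\epsilon)\inf_G\int M\,d\mu$.

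By Chebyshev's inequality, $X\notin\mathcal X$ with probability $O(1/N)$. We may restrict attention to estimators with values in the convex set $\mathcal X$, and for these the loss per snapshot has a bounded second moment. The event $X\notin\mathcal X$ thus contributes $O(N^{-1/2})$ to the average MSE. Letting $N\to\infty$, then $\epsilon\to0$, and taking the supremum over $S$ completes the proof of (6).

The upper bound in (7) follows from Theorem 1 with $\eta=N^{-1/2}$. Next, (6) gives $R_\infty\ge\inf_GM(G,\omega)$ for every $\omega$. Maximizing over $Q$ and applying the minimax theorem yields $R_\infty\ge J(\delta H)$, so that $R_\infty\ge R_{\rm noise}$.

It remains to show that $R_\infty\ge R_{\rm model}$. We adapt the argument of Melkman and Micchelli [5]. Define

$$T_t=T+t\lambda_1(\rho^{-2}H^*H-I),\qquad 0\le t\le1,$$

and let $b$ have maximal norm subject to $b^*T_0b\le L^2$ and $b^*T_1b\le L^2$. By the Toeplitz–Hausdorff theorem, the set of pairs $(z^*T_0z,z^*T_1z)$ with $\|z\|=1$ is convex. The minimax theorem therefore gives a $t$ with $T_t\succeq(L^2/\|b\|^2)I$. Consider the positive semidefinite form

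$$q(x,u)=x^*Tx+t\lambda_1(\rho^{-2}\|u\|^2-\|x\|^2).$$

The minimizer of $x'\mapsto q(x',y-Hx')$ is a linear function $Gy$. If $y=(H+\delta H)x$ and $x^*Tx\le L^2$, then completing the square gives

$$(x-Gy)^*T_t(x-Gy)\le q(x,\delta Hx)\le L^2.$$

Hence $R_{\rm model}\le\|b\|^2$.

Now let $v$ be a multiple of $e_1$ with $\lambda_1\|v\|^2=L^2-b^*Tb$, and choose its phase so that $\operatorname{Re}(v^*b)=0$. The vectors $x_\pm=v\pm b$ satisfy $x_\pm^*Tx_\pm=L^2$. The constraint $b^*T_1b\le L^2$ says precisely that $\|Hb\|\le\rho\|x_\pm\|$. Thus there are perturbations $\delta H_\pm$ of norm at most $\rho$ with $\delta H_\pm x_\pm=\mp Hb$. Both models have noiseless output $Hv$, so the pairs $\omega_\pm=(\delta H_\pm,x_\pm x_\pm^*)$ belong to the same $\Omega_S$. For every $G$,

$$\max_\pm M(G,\omega_\pm)\ge\max_\pm\|v\pm b-GHv\|^2\ge\|b\|^2\ge R_{\rm model}. \qquad\square$$

A large limiting gain is possible only when the noise is far from white.

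*Corollary 1:* If $C_w$ has condition number $\kappa$, then $R_{\rm lin}(\rho,1)\le(4+\kappa)R_\infty$.

*Proof:* Let $G_1$ attain $R_{\rm model}$ and let $G_2$ attain $J(0)$. Let $P$ project onto the left singular vectors of $G_2$ whose singular values exceed $\|G_1\|$, and put $G=PG_1+(I-P)G_2$. Then $\|G\|_F\le\|G_2\|_F$, so $V(G)\le\kappa V(G_2)$. Also, $a_1\|(I-P)G_2\|\le a_1\|G_1\|\le R_{\rm model}^{1/2}$ by (4). Splitting the bias along $P$ and $I-P$ gives

$$B_\rho(G)\le R_{\rm model}+\big(B_0(G_2)^{1/2}+R_{\rm model}^{1/2}\big)^2.$$

Therefore $B_\rho(G)+V(G)\le2R_{\rm model}+2(R_{\rm model}R_{\rm noise})^{1/2}+\kappa R_{\rm noise}$, and (7) applies. $\square$

## V. Minimax MSE for an Arbitrary Number of Snapshots

The bound of Theorem 1 offers no improvement when $N\le n$. To treat all $N$, we use the fact that the weaker singular components of $X$ excite $\delta H$ less, and so need less protection.

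### A. Semidefinite Programming Bounds

Let $\|G\|_{(r)}^2$ be the sum of the $r$ largest squared singular values of $G$, padding with zeros if necessary. Fix $0<\epsilon\le1/2$ and let $p=\min(m,N)$. Put $\nu_r=r/N$ for $1\le r\le p$, together with $\nu_0=1$ and $a_0=0$. For $0\le r\le p$, define

$$\mathcal E_r=\min_G\big\{B_0(G)+\nu_rV(G)+a_r^2\|G\|_{(r)}^2\ :\ \rho\|G\|\le1-\epsilon\big\}. \tag{8}$$

Each $\mathcal E_r$ is positive. The inequality $\|G\|_{(r)}^2\le\tau$ holds if and only if $G^*G\preceq Z+sI$ and $\operatorname{Tr}Z+rs\le\tau$ for some $Z\succeq0$ and $s\ge0$ [15]. Schur complements therefore turn (8) into an SDP. Let $\mathcal D$ consist of $0$ and the numbers $1,2,4,\dots$ not exceeding $p$.

*Theorem 3:* In the model (1), (2), let $N\ge1$ and $0<\epsilon\le1/2$, and define $\mathcal E_r$ by (8). Then

$$R_N(\rho)\le\frac4{\epsilon^2}\sum_{r\in\mathcal D}\mathcal E_r. \tag{9}$$

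After $K$ iterations, the estimator (11) below meets this bound up to an additive term $(1-\epsilon)^KL^2/\lambda_1$. Conversely, with the absolute constant $c=10^{-9}$,

$$R_N\big((1+4\epsilon)\rho\big)\ge c\,\epsilon^3\max_{0\le r\le p}\mathcal E_r . \tag{10}$$

The sum in (9) has at most $2+\log_2p$ terms. We have made no attempt to optimize $c$. The next two subsections prove the theorem.

### B. An Iterative Estimator

Let $G_r$ solve (8), and put $\gamma=1-\epsilon$. Apply Lemma 1 with $\pi_i$ proportional to $\gamma^{(K-i)/2}$, and start from $\hat X_0=0$.

At step $i$, order the right singular vectors of $\hat X_{i-1}$ by decreasing singular value, breaking ties by a fixed measurable rule. For nonzero $r\in\mathcal D$, let $\Pi_r$ project onto those with indices $r,\dots,\min(2r-1,p)$. Let $\Pi_0$ project onto the remaining directions, so that $\hat X_{i-1}\Pi_0=0$. Define

$$\hat X_i=\mathcal P_{\mathcal X}\Big(\sum_{r\in\mathcal D}G_rY_i\Pi_r\Big), \tag{11}$$

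where $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$ in Frobenius norm. This projection cannot increase the error.

Before projection, the error is

$$\sum_r(G_rH-I)X\Pi_r+\sum_rG_r\delta H\hat X_{i-1}\Pi_r+\sum_rG_r\delta H(X-\hat X_{i-1})\Pi_r+\sum_rG_rW_i\Pi_r. \tag{12}$$

Within each sum, the terms are orthogonal. Put

$$\alpha_1=\sum_rB_0(G_r),\qquad\alpha_2=\sum_ra_r^2\|G_r\|_{(r)}^2,\qquad\alpha_3=\sum_r\nu_rV(G_r).$$

The first sum in (12) has squared norm at most $N\alpha_1$.

For the second sum, note that $\hat X_{i-1}\in\mathcal X$, so its $r$th singular value $\sigma_r$ satisfies $\sigma_r^2\Lambda_r\le NL^2$. Thus $\delta H\hat X_{i-1}\Pi_r$ has rank at most $r$ and spectral norm at most $a_r\sqrt N$. The second sum therefore has squared norm at most $N\alpha_2$.

By the constraint in (8), the third sum has norm at most $\gamma\|X-\hat X_{i-1}\|_F$. Given $Y_1,\dots,Y_{i-1}$, the fourth has mean zero and expected squared norm at most $N\alpha_3/\pi_i$.

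Let $d_i=E\|\hat X_i-X\|_F^2/N$. Using $(\gamma s+t)^2\le\gamma s^2+t^2/\epsilon$, we obtain

$$d_i\le\gamma d_{i-1}+\frac{2(\alpha_1+\alpha_2)}{\epsilon}+\frac{\alpha_3}{\pi_i}.$$

Our choice of weights gives

$$\sum_{i=1}^K\frac{\gamma^{K-i}}{\pi_i}=\Big(\sum_{i=1}^K\gamma^{(K-i)/2}\Big)^2\le\frac4{\epsilon^2}.$$

Since $d_0\le L^2/\lambda_1$ and $\alpha_1+\alpha_2+\alpha_3=\sum_{r\in\mathcal D}\mathcal E_r$, it follows that

$$d_K\le\gamma^K\frac{L^2}{\lambda_1}+\frac4{\epsilon^2}\sum_{r\in\mathcal D}\mathcal E_r .$$

Letting $K\to\infty$ proves (9).

### C. The Lower Bound

As in [3], [4], we obtain a Gaussian prior from the dual of a filter design problem. The additional difficulty here is that all the disturbances in this prior must be produced by one matrix $\delta H$. We need the following lemma, which is proved in the Appendix.

*Lemma 2:* Let $A\in\mathbb C^{m\times d}$ and $U\in\mathbb C^{n\times d}$ satisfy $(HA+U)(HA+U)^*\preceq C_w$. Let $k\le N$, let $X_c\in\mathbb C^{m\times k}$ be fixed, and let $Z$ be a $d\times k$ matrix of independent standard Gaussian entries. Suppose that, with probability at least $23/24$, the matrix $X=[X_c+AZ\ \ 0]$ belongs to $\mathcal X$ and

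$$\delta H(X_c+AZ)=UZ$$

for some $\delta H$ with $\|\delta H\|\le\tilde\rho$, which may depend on $Z$. Then $R_N(\tilde\rho)\ge k\|A\|_F^2/(96N)$.

Fix $r$, and put $\rho'=\rho/(1-\epsilon)$. Every $G$ satisfies

$$B_0(G)+\nu_rV(G)+a_r^2\|G\|_{(r)}^2+\rho'^2\mathcal E_r\|G\|^2\ge\mathcal E_r. \tag{13}$$

Indeed, either $G$ is feasible in (8), or the last term alone exceeds $\mathcal E_r$.

Consider $y=Hx+u_1+u_2+w$, where $x,u_1,u_2,w$ are independent zero-mean Gaussian vectors with covariances $Q,Q_1,Q_2,\nu_rC_w$. The left side of (13) is the maximum of $E\|Gy-x\|^2$ subject to

$$\operatorname{Tr}(TQ)\le L^2,\qquad Q_1\preceq a_r^2I,\qquad\operatorname{Tr}Q_1\le ra_r^2,\qquad\operatorname{Tr}Q_2\le\rho'^2\mathcal E_r .$$

By the minimax theorem, some such covariances give $\operatorname{Tr}\operatorname{Cov}(x\mid y)\ge\mathcal E_r$.

Factor the conditional covariance of $(x,u_1,u_2)$ given $y$ as $FF^*$, and denote the three row blocks of $F$ by $A,U_1,U_2$. Put $U=U_1+U_2$. Conditioning reduces covariance, and $(HA+U)(HA+U)^*=\operatorname{Cov}(w\mid y)$. Hence

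$$\begin{gathered}\operatorname{Tr}(A^*TA)\le L^2,\qquad\|U_1\|\le a_r,\qquad\|U_1\|_F^2\le ra_r^2,\\ (HA+U)(HA+U)^*\preceq\nu_rC_w.\end{gathered} \tag{14}$$

In addition, $\|A\|_F^2\ge\mathcal E_r$ and $\|U_2\|_F^2\le\rho'^2\mathcal E_r$.

The inequalities (14) are preserved if $A,U_1,U_2$ are multiplied on the right by the same orthogonal projection. We do this twice. First, let $P$ project onto the nonnegative eigenspace of $(1+\epsilon)\rho'^2A^*A-U_2^*U_2$. Then

$$(1+\epsilon)\rho'^2\|A(I-P)\|_F^2\le\|U_2\|_F^2\le\rho'^2\mathcal E_r,$$

so $\|AP\|_F^2\ge2\epsilon\mathcal E_r/3$. Since $\sqrt{1+\epsilon}/(1-\epsilon)\le1+3\epsilon$ for $\epsilon\le1/2$, after multiplication by $P$ we have

$$\|U_2z\|\le(1+3\epsilon)\rho\|Az\|\quad\text{for all }z. \tag{15}$$

Second, project onto either the nonnegative or the negative eigenspace of $\epsilon^2\rho^2A^*A-U_1^*U_1$, whichever retains more of $\|A\|_F^2$. Now (14) and (15) still hold, $\|A\|_F^2\ge\epsilon\mathcal E_r/3$, and one of the following cases applies.

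*Case 1: $\|U_1z\|\le\epsilon\rho\|Az\|$ for all $z$.* By (15), $\|Uz\|\le(1+4\epsilon)\rho\|Az\|$. Thus $U=\delta HA$ for a matrix $\delta H$ of norm at most $(1+4\epsilon)\rho$. Apply Lemma 2 to $A/\sqrt{24}$ and $U/\sqrt{24}$, with $k=N$ and $X_c=0$. Markov's inequality gives $X\in\mathcal X$ with probability at least $23/24$. Therefore

$$R_N\big((1+4\epsilon)\rho\big)\ge\frac{\epsilon\,\mathcal E_r}{3\cdot24\cdot96}.$$

*Case 2: $\|U_1z\|\ge\epsilon\rho\|Az\|$ for all $z$.* Here $U_1\ne0$, so $r\ge1$. By (15),

$$\|Az\|\le\frac{\|U_1z\|}{\epsilon\rho},\qquad\|Uz\|\le\frac3\epsilon\|U_1z\|. \tag{16}$$

The random signal may now be too weak to produce the disturbance, so we add a known signal that can. Take $k=r$ and

$$X_c=s[e_1\ \cdots\ e_r],\qquad s=\frac L2\sqrt{\frac N{\Lambda_r}},\qquad t=\frac{\epsilon}{600}\sqrt{\frac Nr}.$$

We apply Lemma 2 to $tA$ and $tU$. Its covariance condition holds because $t^2\nu_r\le1$.

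The Chevet–Gordon inequality [16] gives $E\|DZ'\|\le\|D\|_F+\sqrt r\|D\|$ for a real matrix $D$ and a real standard Gaussian matrix $Z'$ with $r$ columns. Using the singular value decomposition of $U_1$ and separating real and imaginary parts, we obtain

$$E\|U_1Z\|\le\sqrt2\big(\|U_1\|_F+\sqrt r\|U_1\|\big)\le3a_r\sqrt r .$$

Thus, with probability at least $24/25$, we have $t\|U_1Z\|\le75ta_r\sqrt r=\epsilon\rho s/4$. On this event, (16) gives

$$\|tAZ\|\le s/4,\qquad\|tUZ\|\le3\rho s/4.$$

The matrix $X_c+tAZ$ then has full column rank and smallest singular value at least $3s/4$. Consequently $\delta H=tUZ(X_c+tAZ)^\dagger$, where $\dagger$ denotes the pseudoinverse, has norm at most $\rho$ and satisfies the equation in Lemma 2.

Finally, $\|T^{1/2}X_c\|_F^2=NL^2/4$. By Markov's inequality, $\|tT^{1/2}AZ\|_F^2\le NL^2/4$ except with probability at most $4(\epsilon/600)^2<1/600$. Outside this exceptional event, $X\in\mathcal X$. Since $1/25+1/600=1/24$, Lemma 2 gives

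$$R_N(\rho)\ge\frac{rt^2\|A\|_F^2}{96N}\ge\frac{\epsilon^3\mathcal E_r}{3\cdot96\cdot600^2}.$$

As $R_N$ is nondecreasing in $\rho$, both cases imply (10). This completes the proof of Theorem 3. $\square$

### D. Bounds at the Same Uncertainty Level

*Corollary 2:* There are absolute constants $c_1,c_2>0$ for which the following hold in the model (1), (2).

1) For all $N$ and $\rho$, we have $R_N(\rho)\ge c_1R_{\rm lin}(\rho,1)/N$.

2) For every $0<\theta<1$ there is an $\epsilon$, depending only on $\theta$ and $N$, with the following property. In every unit interval of values of $\ln\rho$, outside a set of measure at most $\theta$, the right side of (9) is at most $c_2\theta^{-5}(\ln2N)^6R_N(\rho)$.

*Proof:* By (4), $B_\rho(G)\le10\big(B_0(G)+a_1^2\|G\|^2/9\big)$. Applying (10) at level $\rho/3$ with $\epsilon=1/2$ and $r=1$ gives $R_N(\rho)\ge(c/80)R_{\rm lin}(\rho,1/N)$. This proves the first claim, with $c_1=c/80$.

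Again by (4),

$$R_N(9\rho)\le100R_{\rm lin}(\rho,1)\le(100N/c_1)R_N(\rho).$$

Put $f(s)=\ln R_N(e^s)$, $h=\ln(1+4\epsilon)$, and $\ell=\ln(100N/c_1)$. Since $f$ is nondecreasing and $e^{1+h}<9$,

$$\int_u^{u+1}\big(f(s+h)-f(s)\big)\,ds\le h\big(f(u+1+h)-f(u)\big)\le4\epsilon\ell .$$

Choose $\epsilon=\theta/(4\ell)$. Outside a set of measure at most $\theta$, we then have $R_N((1+4\epsilon)\rho)\le eR_N(\rho)$. The second claim follows from (10) and $|\mathcal D|\le2+\log_2N$. $\square$

## VI. Examples

The first example shows that the gain of order $N$ allowed by Corollary 2 does occur. A scalar is measured by two sensors, with $T=L=\rho=1$ and

$$H=\begin{bmatrix}h\\ \sqrt N\end{bmatrix},\qquad C_w=\begin{bmatrix}1/N&0\\0&N\end{bmatrix},\qquad1<h\le2 .$$

The first sensor is precise but poorly calibrated. The second has a small relative gain error but is noisy.

For $G=[\alpha/h\ \ \beta/\sqrt N]$, the Cauchy–Schwarz inequality gives

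$$B_1(G)+V(G)\ge|1-\alpha-\beta|^2+|\alpha|^2/4+|\beta|^2\ge1/6 .$$

By Proposition 1, every linear estimator has worst-case MSE at least $1/6$. On the other hand, the first sensor alone gives $J(\delta H)\le(h-1)^{-2}/N$, and the second alone gives $R_{\rm lin}(1,4/N)\le5/N$. Theorem 1 with $\eta=1/2$ yields

$$R_N(1)\le\frac{2(h-1)^{-2}+5}{N}, \tag{17}$$

which equals $7/N$ for $h=2$. The estimator (5) takes the waveform from the first sensor and its scale from the second.

The same example shows that the enlargement of $\rho$ in (10) cannot be omitted. For $h=1+\epsilon$, the constraint in (8) forces $|\alpha|\le1-\epsilon^2$. Hence $\mathcal E_0\ge\epsilon^4/2$ for all $N$, while (17) tends to zero.

In the second example there are more sensors than snapshots. Let $m=N\ge4$, $L=\rho=1$, and

$$T=\operatorname{diag}(1,4,\dots,m^2),\qquad H=\begin{bmatrix}2I\\ \sqrt N\,I\end{bmatrix},\qquad C_w=\begin{bmatrix}N^{-2}I&0\\0&NI\end{bmatrix}.$$

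Applying the preceding calculation to the first coordinate gives $R_{\rm lin}(1,1)\ge1/6$. We show that $R_N(1)$ is of exact order $N^{-1/2}$. Let $P_k$ project onto the first $k$ coordinates, and note that $r^3/3\le\Lambda_r\le r^3$.

For the upper bound, take $\epsilon=1/2$. The filter $[I/2\ \ 0]$ gives $\mathcal E_0\le1/N$ and $\mathcal E_r\le r^{-2}+1/N$ for $r\ge1$. The filter $[0\ \ P_k/\sqrt N]$ with $k=\lceil(N/r)^{1/3}\rceil$ gives $\mathcal E_r\le3(r/N)^{2/3}+1/N$. Use the second bound for $r\le N^{1/4}$ and the first for larger $r$. Summing the two geometric series in (9) gives $R_N(1)=O(N^{-1/2})$.

For the lower bound, apply (10) at level $\rho=1/3$, with $\epsilon=1/2$ and $r=\lceil N^{1/4}\rceil$. Write $G=[G'\ \ G'']$. If $B_0(G)<1/(4r^2)$, then $\|(I-GH)P_r\|\le1/2$, so that

$$2\|G'P_r\|_F+\sqrt N\|G''P_r\|_F\ge\sqrt r/2 .$$

In that case either $\|G\|_{(r)}^2\ge r/64$ or $V(G)\ge r/16$. Hence

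$$\mathcal E_r\ge\min\Big\{\frac1{576\,r^2},\ \frac{r^2}{16N}\Big\},$$

which is of order $N^{-1/2}$. The estimator (11), with $K$ of order $\log N$, is therefore minimax within a constant factor in this family, while the worst-case MSE of every linear estimator stays bounded away from zero.

## Appendix: Proof of Lemma 2

Put $\Theta=HA+U$, and generate $Y=[HX_c+\Theta Z\ \ 0]+W$, with $W$ independent of $Z$. Let $\mathcal G$ be the event in the statement of the lemma. For each $Z$ in $\mathcal G$, the conditional law of $Y$ is that of the model (1), with $X\in\mathcal X$ and $\|\delta H\|\le\tilde\rho$. Thus, for any nonrandomized estimator and $\xi=\|\hat X-X\|_F^2$, the worst-case MSE at level $\tilde\rho$ is at least $E(\xi1_{\mathcal G})/N$.

Given $Y$, the columns of $Z$ are independent Gaussian vectors with covariance

$$(I+\Theta^*C_w^{-1}\Theta)^{-1}\succeq I/2.$$

Hence $E(\xi\mid Y)\ge k\|A\|_F^2/2$. Moreover, $\hat X-X$ is conditionally Gaussian, so $E(\xi^2\mid Y)\le3E(\xi\mid Y)^2$, whatever its conditional mean. The Paley–Zygmund inequality gives

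$$\Pr\big(\xi\ge k\|A\|_F^2/4\big)\ge1/12 .$$

Since $\mathcal G$ has probability at least $23/24$, we conclude that $E(\xi1_{\mathcal G})\ge k\|A\|_F^2/96$. $\square$
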